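# Revealed Rational Inattention Can Require Doubly Exponential Variation in Attention Spans

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pattanayak and Krishnamurthy give each decision problem in the Caplin–Dean model its own multiplier, interpreted as an attention span. They show that optimal attention is then characterized by a GARP-type axiom, GARRI. We determine how widely these multipliers must vary in the worst case. Fix a full-support prior on $n\ge2$ states, take payoffs in $[0,1]$, and allow the agent regret $\varepsilon\to0$. Our first result allows arbitrarily many actions and decision problems: the necessary ratio of the largest to the smallest multiplier is $\exp\exp\Theta(\varepsilon^{-(n-1)/2})$. The lower bound persists, with a smaller constant, if the analyst may discard 99% of the data. Second, with a fixed number $m\ge2$ of actions, the ratio is $\exp\Theta(\varepsilon^{-(d+1)/2})$, where $d=n(m-1)$. Finally, if the number of states is unrestricted, no bounded ratio improves on the trivial regret guarantee.

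## 1. Introduction

Caplin and Dean [6] characterize the choice data of an agent who maximizes expected utility minus an information cost. Their conditions are No Improving Action Switches (NIAS) and No Improving Attention Cycles (NIAC). Pattanayak and Krishnamurthy [19] multiply the expected utility in decision problem $k$ by an unknown $\lambda_k>0$. NIAC then relaxes to the Generalized Axiom of Revealed Rational Inattention (GARRI), a counterpart of the GARP condition in Afriat's theorem [1]. They describe this as the minimum modification that produces a GARP-type test, and motivate it by evidence that attention spans differ across tasks.

That interpretation suggests a strengthening. Attention spans presumably vary within a moderate range. If data satisfy GARRI, can they be explained, at least approximately, with multipliers in such a range?

*We show that the required range can be doubly exponential in a power of the inverse error, even with two states, and that this is the worst possible.*

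**Theorem (Informal).** *Fix a full-support prior on $n\ge2$ states. Consider datasets with payoffs in $[0,1]$ that satisfy NIAS and GARRI. Restrict the multipliers to $[1,R]$, and let $R\to\infty$.*

*(S1) The smallest regret that can be guaranteed for all such datasets is $\Theta((\log\log R)^{-2/(n-1)})$. The order is unchanged if any fixed fraction, less than one, of the decision problems may be discarded.*

*(S2) With a fixed number $m\ge2$ of actions and no discarding, it is $\Theta((\log R)^{-2/(d+1)})$, where $d=n(m-1)$.*

The rate in (S2) also governs Afriat's inequalities with $d$ goods and bounded prices and bundles. Thus the correspondence in [19] is quantitatively faithful for a fixed action set. With unrestricted action sets, two states are already harder than any fixed number of goods.

### Related Work

The closest result is [19, Corollary 1], which supplies multipliers without bounding them. The closest approximation result we know is Kannai's theorem that convex preferences can be approximated by preferences with concave utilities [16]. We know of no earlier sharp rate for the range of the multipliers, in either the Bayesian or the consumer setting. Section 4 gives further comparisons and credits the techniques we use.

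### Terminology

An *experiment* is a map from states to distributions over a finite signal set. The *spread* of a collection of multipliers is its maximum divided by its minimum. Logarithms are natural, and $|\cdot|$ applied to a vector is the Euclidean norm.

### Outline of Results

- *Background.* Section 2 reduces approximate rationalization to linear inequalities.
- *Matching bounds.* Section 3 states the main theorems, and Section 4 compares them with earlier work.
- *Robustness measures.* Section 5 applies them to the measures of fit in [19].
- *Unrestricted states.* Section 6 treats this case by an explicit example.

The longer proofs are in the appendices.

## 2. Background

### 2.1 Revealed rational inattention

Let $\pi_0$ be a full-support prior on a set $\mathcal X$ of $n\ge2$ states, and let $\mathcal A$ be a finite action set. A *dataset* consists of $\pi_0$ and, for $k=1,\dots,K$, a utility $U_k:\mathcal X\times\mathcal A\to[0,1]$ and an action selection policy $p_k(a|x)$. The value of an experiment $\alpha$ under utility $U$ is

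$$J(\alpha,U)=\sum_y\max_{a}\sum_x\pi_0(x)\,\alpha(y|x)\,U(x,a).$$

This function is convex in $\alpha$ and does not increase under garbling. Regarding policies as experiments, put

$$A_{kj}=J(p_j,U_k)-J(p_k,U_k).$$

The three axioms are:

- **NIAS.** Each action used by $p_k$ is optimal for $U_k$ at the posterior it reveals. The realized expected utility is then $J(p_k,U_k)$.
- **NIAC.** The entries $A_{k_1k_2},\dots,A_{k_qk_1}$ along any cycle have a nonpositive sum.
- **GARRI.** If the entries along a cycle are all nonnegative, they are all zero.

A dataset is *consistent* if it satisfies NIAS and GARRI. By [19, Corollary 1], these are the datasets generated by an agent who maximizes $\lambda_kJ(\alpha,U_k)-C(\alpha)$ in problem $k$, for a common cost $C$. A dataset has *margin* $\varepsilon$ if $|A_{kj}|\ge\varepsilon$ for all $j\ne k$.

### 2.2 Modifying the test: Bounded regret

An *explanation* of a consistent dataset consists of a real-valued cost $C$ on experiments, multipliers $\lambda_k>0$, and experiments $\alpha_k$ such that $p_k$ is a garbling of $\alpha_k$. Its *regret* in problem $k$, in payoff units, is

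$$r_k=\sup_\alpha\Big\{J(\alpha,U_k)-\frac{C(\alpha)}{\lambda_k}\Big\}-\Big\{J(p_k,U_k)-\frac{C(\alpha_k)}{\lambda_k}\Big\}.$$

The explanation is *exact* if every regret is zero. For $\varepsilon\ge0$, the relevant Afriat-type inequalities are

$$c_j-c_k\ \ge\ \lambda_k(A_{kj}-\varepsilon),\qquad \lambda_k>0. \tag{1}$$

**Lemma 1.** *(a) If an explanation has $r_k\le\varepsilon$ for all $k$ in a set $S$, then (1) holds for $j,k\in S$, with $c_k=C(\alpha_k)$.*

*(b) Any solution of (1) for all $j,k$ gives an explanation with the same multipliers and regrets at most $\varepsilon$. Its cost can be taken convex, Blackwell monotone, and zero on uninformative experiments.*

Our lower bounds therefore hold for arbitrary costs, while our upper bounds use costs with the properties obtained in [19].

The next two lemmas construct multipliers and force them to grow. Under GARRI, the graph with edges $\{(k,j):A_{kj}>0\}$ is acyclic. We can therefore number the problems so that

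$$A_{kj}\le0\quad\text{whenever }j\le k. \tag{2}$$

**Lemma 2.** *Assume (2). Let $\varepsilon>0$ and $t_1\le\dots\le t_K$, and put $\lambda_k=e^{t_k}$ and $c_k=\varepsilon\lambda_k$.*

*(a) If $t_j-t_k\ge\log(A_{kj}/\varepsilon)$ whenever $A_{kj}\ge\varepsilon$, then (1) holds.*

*(b) If $t_j-t_k\ge A_{kj}/\varepsilon$ whenever $A_{kj}\ge\varepsilon$, and the dataset has margin $\varepsilon$, then (1) holds with zero in place of $\varepsilon$.*

**Lemma 3.** *Suppose (1) holds on the indices $k_1,\dots,k_q$, where $q\ge2$. Suppose that, for some $g,b>0$, we have $A_{k_ik_{i+1}}\ge\varepsilon+g$ for $i<q$ and $A_{k_ik_1}\ge\varepsilon-b$ for $i\ge2$. Then*

$$\frac{\lambda_{k_q}}{\lambda_{k_1}}\ \ge\ \frac gb\Big(1+\frac gb\Big)^{q-2}.$$

The three lemmas are proved in Appendix A.

## 3. Main Result. The Necessary Spread of Attention Spans

Fix $\pi_0$. For each consistent dataset, take the infimum of the spread over explanations whose regrets are all at most $\varepsilon$. Let $R(\varepsilon)$ be the supremum of this quantity over consistent datasets, with any finite numbers of actions and problems. Let $R_m(\varepsilon)$ be the supremum over those with $m$ actions.

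**Theorem 1 (Doubly exponential spread).** *For every full-support prior on $n\ge2$ states, as $\varepsilon\to0$,*

$$\log\log R(\varepsilon)=\Theta\big(\varepsilon^{-(n-1)/2}\big).$$

*The same estimate holds for the worst-case spread needed to explain exactly a consistent dataset with margin $\varepsilon$. The constants depend only on $\pi_0$.*

The upper bounds are proved in Appendix B. The lower bounds follow from a stronger statement, proved in Appendix C.

**Theorem 2 (Discarding data does not help).** *Fix $\pi_0$ as above, $\delta\in(0,1]$, and an integer $L\ge2$. There is $\kappa>0$ such that, for all sufficiently small $\varepsilon$, some consistent dataset with $O(\varepsilon^{-(n-1)/2})$ actions has the following properties.*

1. *It satisfies NIAS strictly and has margin $2\varepsilon$.*
2. *Every set of at most $L$ decision problems satisfies NIAC.*
3. *Let $S$ contain at least a fraction $\delta$ of the problems. If (1) holds on $S$, and in particular if an explanation has regrets at most $\varepsilon$ on $S$, then*

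$$\frac{\max_{k\in S}\lambda_k}{\min_{k\in S}\lambda_k}\ \ge\ \exp\exp\big(\kappa\,\varepsilon^{-(n-1)/2}\big). \tag{3}$$

### 3.1 Discussion of Theorems 1 and 2

1. *Rate of approximation.* Inverting the bounds gives (S1). With two states, multipliers in $[1,R]$ leave a worst-case regret of order $(\log\log R)^{-2}$.

2. *The spread is not caused by outliers.* Take $\delta=1/100$ and sort the multipliers of any explanation with regrets at most $\varepsilon$. Every consecutive block containing one percent of them has doubly exponential spread. Yet, by [6], any $L$ of the problems can be explained exactly with a single multiplier.

3. *Why two states suffice.* The belief simplex contains about $M=\varepsilon^{-(n-1)/2}$ cells in which a convex value function can be perturbed independently by $\varepsilon$. These cells provide $\exp\Theta(M)$ nearly orthogonal perturbations. We use them to encode a graph with exponentially long paths, and Lemma 3 supplies the second exponential.

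4. *Scope.* These are worst-case results with unoptimized constants, and they make no claim about the YouTube data in [19]. Our datasets have $\exp\Theta(M)$ problems. Proposition 1 below shows that exponentially many are necessary.

### 3.2 Fixed action sets and classical revealed preference

**Theorem 3.** *Fix a full-support prior on $n\ge2$ states and $m\ge2$ actions, and put $d=n(m-1)$. As $\varepsilon\to0$,*

$$\log R_m(\varepsilon)=\Theta\big(\varepsilon^{-(d+1)/2}\big),$$

*with constants depending only on $\pi_0$ and $m$.*

For two states and two actions, the spread is therefore $\exp\Theta(\varepsilon^{-3/2})$. The same proof gives a quantitative form of Afriat's theorem.

**Corollary 1.** *Fix $d\ge2$. Consider finite consumer datasets satisfying GARP, with prices $\xi_k\in[1,2]^d$ and bundles $\beta_k\in[0,1]^d$. As $\varepsilon\to0$, the worst-case spread of positive multipliers needed to solve*

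$$u_j\le u_k+\lambda_k\big(\xi_k\cdot(\beta_j-\beta_k)+\varepsilon\big)\quad\text{for all }j,k$$

*is $\exp\Theta(\varepsilon^{-(d+1)/2})$.*

Both statements are proved in Appendix D.

## 4. Related Works

*Spread and approximate optimization.* Allen and Rehbeck [2] and Boodaghians and Vetta [4] use additive regret for quasilinear consumers. This is the analogue of spread one. Caplin et al. [7] measure departures from capacity-constrained learning through the gains $A_{kj}$. Our question is how quickly regret disappears as the permitted spread grows.

*Spread and dimension.* Crawford and Tian [8] study how the restrictiveness of GARP depends on the number of goods. We take passing the test as given and study the parameters needed to explain the data.

*Convex geometry.* The exponent $(n-1)/2$ comes from the metric entropy of convex functions. We use Bronshtein's upper bound [5], and adapt the local perturbations used in the entropy lower bounds of [5, 9]. Tracking the size of a growing convex hull is an idea from the study of steepest descent curves [17]. Representing sparse graphs by inner products in logarithmic dimension is in the spirit of [11].

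*Depth-robust graphs.* Graphs that retain long paths after many deletions go back to Erdős, Graham and Szemerédi [10]. Schnitger [20] obtained polynomially long paths with linearly many edges. Alwen, Blocki and Pietrzak [3] handle deletion of nearly all vertices with logarithmic indegree. Lemma 5 is a variant of these results. We include its proof and claim no priority for it.

## 5. Consequences for Robustness Measures

Section 5 of [19] defines an efficiency index (RI-AEI), a perturbation test, and a money pump index (RI-MPI) for rational inattention. The dataset of Theorem 2 is consistent, so its RI-AEI is one and it needs no perturbation. Its RI-MPI, taken over sequences of at least two distinct problems, is negative. Indeed, the numerator of that index is a sum of terms $A_{kj}+A_{jk}$, each negative by Appendix C.3. The assessment changes once the multipliers are bounded.

**Corollary 2.** *For the dataset of Theorem 2, restrict the multipliers to $[1,R]$, with $R$ smaller than the right side of (3). Then:*

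1. *The restricted RI-AEI is at least $1+\varepsilon$.*
2. *Moving each $p_k(\cdot|x)$ by at most $\varepsilon/2$ in total variation cannot produce an exactly explainable dataset.*
3. *Every exactly explainable subset contains less than a fraction $\delta$ of the problems.*

*Proof.* The RI-AEI inequalities at level $1+\eta$ are $c_j-c_k\ge\lambda_k(A_{kj}-\eta J(p_k,U_k))$. For $0\le\eta\le\varepsilon$ they imply (1), since $J\le1$.

The value $J(p,U)$ is a maximum of expectations of $[0,1]$-valued functions. The perturbation in statement 2 therefore changes each $A_{kj}$ by at most $\varepsilon$. An exact explanation of the perturbed data would solve (1) for the original data.

All three statements now follow from (3). ∎

## 6. Example. An Agent Who Answers the Previous Question

The bound on the number of states cannot be dropped.

**Proposition 1.** *Fix $m,K\ge2$, put $B=1-1/m$, and let $0<\varepsilon<B$. Over consistent datasets with $m$ actions, $K$ problems and arbitrary finite state spaces, the worst-case spread needed for regret $\varepsilon$ lies between*

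$$(1-\varepsilon/B)(B/\varepsilon)^{K-1}\quad\text{and}\quad(B/\varepsilon)^{K-1}.$$

*Regret $B$ is always attainable with spread one.*

*Proof.* Let $F\le1$ be the value of full information in problem $k$. Since payoffs are nonnegative, the best constant action earns at least $F/m$. Hence $A_{kj}\le F-F/m\le B$. A zero cost therefore gives regret at most $B$, and Lemma 2(a) with $t_k=(k-1)\log(B/\varepsilon)$ gives the upper bound.

For the lower bound, let the state $(x_0,\dots,x_K)$ be uniform on $\mathcal A^{K+1}$, and let $U_k(x,a)=\mathbf 1\{a=x_k\}$. In problem $k$ the agent reports $x_k$ with a small probability $\eta>0$, and otherwise reports $x_{k-1}$. NIAS holds. We have $A_{k,k+1}=(1-2\eta)B$, and every other off-diagonal entry is $-\eta B$, so GARRI holds. Apply Lemma 3 with $g=(1-2\eta)B-\varepsilon$ and $b=\eta B+\varepsilon$, and let $\eta\to0$. ∎

## 7. Conclusion and Future Work

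For a fixed state space and bounded payoffs, the characterization in [19] has an approximate version with multipliers bounded independently of the sample size. The best such bound is doubly exponential in general and singly exponential for a fixed action set. Passing GARRI therefore does not by itself show that moderate differences in attention span explain the data. An analyst can check this directly, since minimizing $R$ subject to (1) and $1\le\lambda_k\le R$ is a linear program.

We leave open the sharp rate when the action set is fixed and a constant fraction of the data may also be discarded.

## Appendix A. Proofs of Lemmas 1–3

**Lemma 1.** For (a), take $\alpha=\alpha_j$ in the definition of $r_k$ and use $J(\alpha_j,U_k)\ge J(p_j,U_k)$.

For (b), set $\alpha_k=p_k$ and use the reconstruction of [19], shifted by $\varepsilon$:

$$C(\alpha)=\max_k\big\{c_k+\lambda_k\big(J(\alpha,U_k)-J(p_k,U_k)-\varepsilon\big)\big\}.$$

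By (1), $C(p_j)\le c_j$ for every $j$. Hence, for every $\alpha$,

$$J(\alpha,U_k)-\frac{C(\alpha)}{\lambda_k}\le J(p_k,U_k)+\varepsilon-\frac{c_k}{\lambda_k}\le J(p_k,U_k)-\frac{C(p_k)}{\lambda_k}+\varepsilon.$$

The cost inherits convexity and Blackwell monotonicity from $J$. Subtracting a constant normalizes it without changing any regret. ∎

**Lemma 2.** With $c_k=\varepsilon\lambda_k$, inequality (1) reads $\lambda_kA_{kj}\le\varepsilon\lambda_j$. This is immediate if $A_{kj}\le0$. If $0<A_{kj}<\varepsilon$, then $j>k$, so $\lambda_j\ge\lambda_k$. The remaining case is the hypothesis of (a).

For (b), we need $\varepsilon(e^{t_j-t_k}-1)\ge A_{kj}$. This is immediate if $j=k$ or $A_{kj}\le-\varepsilon$. Otherwise $A_{kj}\ge\varepsilon$, and it follows from $e^t-1\ge t$. ∎

**Lemma 3.** Put $u_i=c_{k_i}-c_{k_1}$. By (1), $u_{i+1}\ge u_i+g\lambda_{k_i}$ for $i<q$, and $u_i\le b\lambda_{k_i}$ for $i\ge2$. Thus $u_2\ge g\lambda_{k_1}$, and $u_{i+1}\ge(1+g/b)u_i$ for $2\le i<q$. Finally, $\lambda_{k_q}\ge u_q/b$. ∎

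## Appendix B. Proof of Theorem 1

Both lower bounds follow from Theorem 2 with $\delta=1$ and $L=2$. For the upper bounds we use the following result.

**Bronshtein's theorem** ([5]; see also [12]). *The convex functions on $[0,1]^D$ with a fixed uniform bound and a fixed Lipschitz bound can be covered by $\exp O(\eta^{-D/2})$ sup-norm balls of radius $\eta$, as $\eta\to0$.*

Number the problems as in (2). Let $\mu_j$ be the distribution of posteriors revealed by $p_j$, and put

$$V_k(\pi)=\max_a\sum_x\pi(x)U_k(x,a),\qquad\text{so that}\qquad J(p_j,U_k)=\int V_k\,d\mu_j.$$

In the first $n-1$ coordinates of $\pi$, the function $V_k$ is a maximum of affine functions with slopes in $[-1,1]^{n-1}$. The same formula extends it to $[0,1]^{n-1}$, where it is bounded by $n$ in absolute value.

Hence there is a family $\mathcal N$ of $\exp O(\varepsilon^{-(n-1)/2})$ functions on the simplex such that every $V_k$ is uniformly within $\varepsilon/4$ of a member. By truncation, we may assume that the members take values in $[0,1]$. Define the nondecreasing sequence

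$$t_k=\frac2\varepsilon\sum_{V\in\mathcal N}\ \max_{i\le k}\int V\,d\mu_i.$$

Suppose $A_{kj}\ge\varepsilon$, so that $j>k$. Choose $V\in\mathcal N$ within $\varepsilon/4$ of $V_k$. By (2),

$$\max_{i\le k}\int V\,d\mu_i\le J(p_k,U_k)+\frac\varepsilon4,\qquad\text{whereas}\qquad\int V\,d\mu_j\ge J(p_j,U_k)-\frac\varepsilon4.$$

Every other summand is nondecreasing, so

$$t_j-t_k\ge\frac2\varepsilon\Big(A_{kj}-\frac\varepsilon2\Big)\ge\frac{A_{kj}}\varepsilon.$$

Lemmas 2 and 1 give an explanation with regrets at most $\varepsilon$, and an exact one if the dataset has margin $\varepsilon$. The logarithm of its spread is

$$t_K-t_1\le 2|\mathcal N|/\varepsilon=\exp O(\varepsilon^{-(n-1)/2}).\qquad∎$$

## Appendix C. Proof of Theorem 2

We first realize exponentially large sparse graphs as datasets. We then construct a sparse graph in which every large vertex set contains a long path.

### C.1 Realizing a graph with a fixed state space

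**Lemma 4.** *Fix $\pi_0$ and positive integers $\Delta,L$. There are $\kappa_1,\kappa_2>0$ with the following property. Let $N\ge1$ be an integer and put $\gamma=\kappa_2/N^2$. Consider a loopless directed graph with indegrees at most $\Delta$ on $K$ vertices, where $K+1\le\exp(\kappa_1N^{n-1})$. Then some dataset with $3N^{n-1}$ actions satisfies NIAS strictly and, for $j\ne k$,*

$$A_{kj}\in\begin{cases}[\gamma,\,2\gamma]&\text{if }k\to j\text{ is an edge},\\ [-(2L+1)\gamma,\,-2L\gamma]&\text{otherwise}.\end{cases} \tag{4}$$

*Proof.* Put $D=n-1$, $M=N^D$, $h=1/(3N)$, $\rho=\min_x\pi_0(x)/n$, and $\omega=\rho/(4n)$.

*Beliefs.* For $w\in\mathbb R^D$, let

$$\pi^w=\pi_0+\rho\Big(w_1,\dots,w_D,-\sum_iw_i\Big).$$

This is a probability vector when $w\in[-\frac12,\frac12]^D$. The point mass on state $x$ equals $\pi^{w(x)}$ for a vector $w(x)\in[-1/\rho,1/\rho]^D$. Since the parametrization is affine and injective, $\sum_x\pi^w(x)w(x)=w$.

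*Actions.* Let

$$Y=\big\{3h\big(i-\tfrac{N+1}2\big):i=1,\dots,N\big\}^D,\qquad \mathcal A=Y\cup(Y+he_1)\cup(Y-he_1),$$

where $e_1$ is the first coordinate vector. These $3M$ points lie in $[-\frac12,\frac12]^D$ and are at mutual distance at least $h$.

*Utilities.* For $s\in\{-1,1\}^Y$, let $b_s(y)=-h^2s(y)/4$ on $Y$ and $b_s=0$ elsewhere. For $z\in\mathcal A$, define

$$U_s(x,z)=\tfrac12+\omega\big(2z\cdot w(x)-|z|^2+b_s(z)\big).$$

The bracket has absolute value at most $D/\rho+D/4+1\le2n/\rho$, so $U_s\in[0,1]$. At belief $\pi^w$, action $z$ earns

$$\tfrac12+\omega\big(|w|^2-|w-z|^2+b_s(z)\big).$$

If $w\in\mathcal A$, the unique optimal action is $z=w$. Indeed, every other action has $|w-z|^2\ge h^2$, while $b_s$ varies by at most $h^2/2$.

*Policies.* For $v\in[-1,1]^Y$, define a distribution on $\mathcal A$ by

$$\mu_v(y)=\frac{2-v(y)}{4M},\qquad\mu_v(y\pm he_1)=\frac{2+v(y)}{8M}\qquad(y\in Y).$$

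Each triple has mass $1/M$ and barycenter $y$, so $\mu_v$ has mean zero. The usual construction of an experiment from its posteriors [15] gives the policy

$$p_v(z|x)=\mu_v(z)\pi^z(x)/\pi_0(x).$$

It chooses $z$ with probability $\mu_v(z)$ and then reveals the posterior $\pi^z$. Every pair $(p_v,U_s)$ therefore satisfies NIAS strictly.

Write $\langle s,v\rangle=M^{-1}\sum_ys(y)v(y)$. Then

$$\sum_z\mu_v(z)|z|^2=\frac1M\sum_y|y|^2+\frac{h^2}2+\frac{h^2}4\langle\mathbf 1,v\rangle,\qquad \sum_z\mu_v(z)b_s(z)=-\frac{h^2}8\langle s,\mathbf 1\rangle+\frac{h^2}{16}\langle s,v\rangle.$$

Consequently, for a quantity $J_0(s)$ independent of $v$,

$$J(p_v,U_s)=J_0(s)+\frac{\omega h^2}{16}\big(\langle s,v\rangle+4\langle\mathbf 1,v\rangle\big). \tag{5}$$

*Encoding the graph.* Put $W=(2L+2)(\Delta+1)$, $\theta=1/(20W)$, and $\kappa_1=\theta^2/4$. Choose independent uniform sign vectors $s_1,\dots,s_K$. Consider the $K(K+1)/2$ quantities $\langle s_i,s_j\rangle$, for $i<j$, and $\langle\mathbf 1,s_i\rangle$.

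By Hoeffding's inequality [14], each exceeds $\theta$ in absolute value with probability at most $2e^{-\theta^2M/2}\le2/(K+1)^2$. By the union bound, we can fix a choice for which none does. Define

$$v_j=\frac1W\Big((2L+\tfrac12)s_j+(2L+2)\sum_{i\to j}s_i\Big).$$

The coefficients inside the bracket sum to at most $W$, so $v_j\in[-1,1]^Y$. Moreover,

$$W\big(\langle s_k,v_j\rangle+4\langle\mathbf 1,v_j\rangle\big)=(2L+\tfrac12)\mathbf 1\{k=j\}+(2L+2)\mathbf 1\{k\to j\}+E_{kj},$$

where $|E_{kj}|\le5\theta W=1/4$.

Take $U_k=U_{s_k}$ and $p_k=p_{v_k}$. Put $\kappa_2=\omega/(144W)$, so that $\gamma=\omega h^2/(16W)$. By (5), for $j\ne k$ the ratio $A_{kj}/\gamma$ is within $1/2$ of $3/2$ on edges, and within $1/2$ of $-(2L+\frac12)$ otherwise. This is (4). ∎

### C.2 Long paths in every large vertex set

**Lemma 5.** *For each $\delta\in(0,1]$ there are $\Delta$ and $\beta>0$ with the following property. For every $K=2^\ell$, $\ell\ge1$, some acyclic graph on $K$ vertices has indegrees at most $\Delta$, and every set of at least $\delta K$ vertices contains a directed path on $\lfloor K^\beta\rfloor$ vertices.*

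We use the following result.

**Net theorem** ([13]; see [18, Section 10.2]). *Consider a family of subsets of a finite probability space, with VC dimension at most $v$, where $v\ge2$. For every $r\ge2$, some set of $O(vr\log r)$ points meets every member of probability at least $1/r$. The implied constant is absolute.*

*Proof of Lemma 5.* Put $\beta=\delta^4/512$ and $q=\lfloor K^\beta\rfloor$. Identify the vertices with $\{0,1\}^\ell$, ordered lexicographically. Let $\mathcal F$ consist of the maps $f:\{0,1\}^\ell\to\{0,\dots,q-1\}$ that are nonzero on at least $\delta K/2$ vertices. Put

$$E_f=\{(x,y):x<y,\ f(x)\ge f(y)\ge1\}.$$

We will find a linear number of pairs that together meet every $E_f$.

*Step 1: Each $E_f$ has constant probability.* Choose $i$ uniformly from $\{0,\dots,\ell-1\}$, and then a uniform string $u$ of length $i$. Independently choose a uniform vertex $x$ with prefix $u0$ and a uniform vertex $y$ with prefix $u1$. Call the resulting distribution on pairs $P$.

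Fix $f\in\mathcal F$. Let $\mu_u$ be the law of $f$ on a uniform vertex with prefix $u$. Two independent samples $X,X'$ from $\mu_u$ satisfy $X\ge X'\ge1$ with probability at least $\frac12(1-\mu_u(0))^2$, by symmetry. By Jensen's inequality, the average of this quantity is at least $\delta^2/8$.

Now replace the two laws by $\mu_{u0}$ and $\mu_{u1}$. With $b$ a uniform bit, we obtain

$$P(E_f)\ge\delta^2/8-2\,\mathbb E\,\mathrm{TV}(\mu_{ub},\mu_u).$$

Writing $H$ for entropy, we have $\mathbb E_b\,\mathrm{KL}(\mu_{ub}\|\mu_u)=H(\mu_u)-\mathbb E_bH(\mu_{ub})$. After averaging over $u$, these terms telescope in $i$. Thus

$$\mathbb E\,\mathrm{KL}(\mu_{ub}\|\mu_u)\le\frac{\log q}\ell\le\beta.$$

Pinsker's and Jensen's inequalities give $P(E_f)\ge\delta^2/8-\sqrt{2\beta}=\delta^2/16$.

*Step 2: The family $\{E_f\}$ has VC dimension less than $5K$.* Regard any $5K$ pairs as an undirected graph. For $x<y$, orient the edge from $x$ to $y$ if $f(x)\ge f(y)$, and from $y$ to $x$ otherwise. This orientation is acyclic, because it follows decreasing $f$ with ties broken by the vertex order. Together with the support of $f$, it determines which of the pairs belong to $E_f$.

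An acyclic orientation is determined by its outdegrees, as one sees by repeatedly removing a sink. The average degree is ten, so the AM–GM inequality bounds the number of acyclic orientations by $\prod_x(\deg x+1)\le11^K$. There are therefore at most $2^K11^K<2^{5K}$ traces, and the pairs are not shattered.

*Step 3: The graph.* By the net theorem, some set $\Gamma$ of at most $C_\delta K$ pairs $x<y$ meets every $E_f$, where $C_\delta$ depends only on $\delta$. Direct these pairs from $x$ to $y$. Put $\Delta=\lceil2C_\delta/\delta\rceil$, and call a vertex *heavy* if its indegree exceeds $\Delta$. At most $\delta K/2$ vertices are heavy. Delete all edges entering them.

Let $|S|\ge\delta K$, and let $S'$ consist of the vertices of $S$ that are not heavy. For $x\in S'$, let $f(x)$ be the largest number of vertices on a path in $S'$ ending at $x$. Put $f=0$ elsewhere.

If $S'$ contains no path on $q$ vertices, then $f\in\mathcal F$. Some $(x,y)\in\Gamma$ then has $f(x)\ge f(y)\ge1$. Both endpoints lie in $S'$, so this edge was not deleted. Hence $f(y)\ge f(x)+1$, a contradiction. ∎

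### C.3 Completing the proof

Take $\Delta,\beta$ from Lemma 5, and then $\kappa_1,\kappa_2$ from Lemma 4. For small $\varepsilon$, put

$$N=\Big\lfloor\sqrt{\kappa_2/(2\varepsilon)}\Big\rfloor,\qquad\ell=\lfloor\kappa_1N^{n-1}\rfloor\ge2,\qquad K=2^\ell.$$

Then $\gamma\ge2\varepsilon$ and $K+1\le e^\ell$. Apply Lemma 4 to the graph of Lemma 5.

By (4), the nonnegative off-diagonal entries of $A$ are exactly the edges of an acyclic graph. Hence GARRI holds, as does statement 1.

A cycle through between 2 and $L$ distinct problems contains a non-edge. Its sum is therefore at most $2(L-1)\gamma-2L\gamma<0$. This proves statement 2.

Finally, suppose (1) holds on a set $S$ with $|S|\ge\delta K$. This set contains a path on $q=\lfloor K^\beta\rfloor$ vertices. By (4), Lemma 3 applies along the path with $g=\gamma/2$ and $b=(2L+2)\gamma$. The spread on $S$ is therefore at least

$$\frac1{4L+4}\Big(1+\frac1{4L+4}\Big)^{q-2}.$$

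Since $\log q=\Theta(\varepsilon^{-(n-1)/2})$, this proves (3). ∎

## Appendix D. Proof of Theorem 3 and Corollary 1

### D.1 Upper bound

The policies span an affine space of dimension $d$. After subtracting the uniform policy and dividing by $\sqrt n$, we may regard them as points of the unit ball $\mathbb B\subset\mathbb R^d$. In these coordinates, $J(\cdot,U)$ is convex and Lipschitz with constant $\Lambda=\sqrt{nm}$.

Number the problems as in (2), and put $Q_k=\operatorname{conv}\{p_1,\dots,p_k\}$. By convexity, $J(\cdot,U_k)\le J(p_k,U_k)$ on $Q_k$. Suppose $A_{kj}\ge\varepsilon$. Then $j>k$, and the distance $s$ from $p_j$ to $Q_k$ satisfies $A_{kj}/\Lambda\le s\le2$.

Let $z$ be the point of $Q_k$ nearest to $p_j$, and put $u=(p_j-z)/s$. The set $Q_k+\mathbb B$ lies in the halfspace $\{y:u\cdot y\le u\cdot z+1\}$. The ball $p_j+\mathbb B\subset Q_j+\mathbb B$ has a cap of height $s$ outside that halfspace. This cap contains a cone of height $s/2$ and base radius $\sqrt{s/2}$. Thus, for a constant $v_d>0$,

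$$\operatorname{vol}(Q_j+\mathbb B)-\operatorname{vol}(Q_k+\mathbb B)\ge v_d\,s^{(d+1)/2}.$$

Put

$$t_k=v_d^{-1}(\Lambda/\varepsilon)^{(d+1)/2}\operatorname{vol}(Q_k+\mathbb B).$$

Then $t_j-t_k\ge(A_{kj}/\varepsilon)^{(d+1)/2}\ge A_{kj}/\varepsilon$. Since $Q_K+\mathbb B\subset2\mathbb B$, Lemmas 2 and 1 give $\log R_m(\varepsilon)=O(\varepsilon^{-(d+1)/2})$.

### D.2 Lower bound

*Step 1: A region where $J$ is bilinear.* Label the states $1,\dots,n$ and the actions $1,\dots,m$. Let

$$p^0(a|1)=\frac{2a}{m(m+1)},\qquad p^0(a|x)=\frac1m\quad(x\ne1).$$

The revealed posteriors $\pi_a$ are distinct. Put

$$U^0(x,a)=\tfrac12+\tfrac18\big(2\pi_a(x)-|\pi_a|^2\big)\in(0,1).$$

At belief $\pi$, action $a$ earns $\frac12+\frac18(|\pi|^2-|\pi-\pi_a|^2)$, so NIAS holds strictly. By continuity, it holds for every policy $p$ near $p^0$ paired with every utility $U$ near $U^0$. For all such pairs,

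$$J(p,U)=[p,U]:=\sum_{x,a}\pi_0(x)p(a|x)U(x,a).$$

Let $T$ be the $d$-dimensional space of arrays $q(a|x)$ with $\sum_aq(a|x)=0$ for every $x$. Every linear functional on $T$ has the form $[\cdot,U]$ for a real array $U$. The functional $[\cdot,U^0]$ is nonzero, because $U^0$ depends on the action. We can therefore choose $U^1,\dots,U^{d-1}$ and $q^0,\dots,q^{d-1}\in T$ with $[q^i,U^j]=\mathbf 1\{i=j\}$.

Let $N$ be a positive integer and put $\tau=\tau_0/N$. Given $z,w\in[-2N,2N]^{d-1}$ and $h\in[0,2N^2]$, define

$$p=p^0+\tau^2(h-|z|^2)q^0+\tau\sum_{i\ge1}z_iq^i,\qquad U=U^0+2\tau\sum_{i\ge1}w_iU^i.$$

For a sufficiently small $\tau_0>0$, independent of $N$, these are valid policies and utilities in the bilinear region. They satisfy

$$[p-p^0,U]=\tau^2\big(h-|z-w|^2+|w|^2\big).$$

Any list of triples $(z_k,h_k,w_k)$ in this range therefore gives a dataset satisfying NIAS, with

$$A_{kj}=\tau^2\big(F_j(w_k)-F_k(w_k)\big),\qquad F_j(w)=h_j-|z_j-w|^2. \tag{6}$$

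We call $F_j(w)$ the *score* of problem $j$ at $w$.

*Step 2: The list of problems.* Enumerate the $N^{d+1}$ sites

$$(\zeta,\eta)\in\{1,\dots,N\}^{d-1}\times\{1,\dots,N^2\}$$

in layers of increasing $\eta$. Within each layer follow a Hamiltonian path of the grid, reversing its direction in alternate layers. Each step then either moves $\zeta$ to a grid neighbor within a layer, or keeps $\zeta$ and increases $\eta$ by one. Let $\zeta'$ be the grid position of the next site, with $\zeta'=\zeta$ at the last site.

Put $\sigma=1/100$ and $\nu=\sigma^6/4$. Each site contributes three problems, in the following order.

| Type | $z$ | $h$ | $w$ |
|---|---|---|---|
| I | $\zeta-\sigma e_1$ | $\eta$ | $\zeta+\sigma e_1$ |
| II | $\zeta+\sigma e_1$ | $\eta+\nu$ | $\zeta$ |
| III | $\zeta$ | $\eta+2\sigma$ | $\zeta+\frac34(\zeta'-\zeta)$ |

*Step 3: GARRI holds.* We show that $A_{kj}<0$ whenever $j<k$. Let problem $k$ belong to the site $(\zeta,\eta)$. Its own score at $w_k$ is at least $\eta-9/16$. There are four cases for $j$.

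- If $j$ lies in a lower layer, its score is at most $\eta-1+2\sigma<\eta-0.9$.
- If $j$ belongs to an earlier site in the same layer, that site's grid position is neither $\zeta$ nor $\zeta'$. Hence $|z_j-w_k|\ge1-2\sigma$, and its score is at most $\eta+2\sigma-(1-2\sigma)^2<\eta-0.9$.
- If $j$ has type I and $k$ has type II at the same site, then $F_k(w_k)-F_j(w_k)=\nu>0$.
- If $k$ has type III and $j$ belongs to the same site, write $w_k=\zeta+v$, where $|v|\le3/4$. Since $\nu\le\sigma^2$, we have $F_j(w_k)\le\eta-|v|^2+\frac32\sigma<\eta-|v|^2+2\sigma=F_k(w_k)$.

Every nontrivial cycle thus contains a negative entry, so the dataset is consistent.

*Step 4: The multipliers grow at each site.* At $w_k$, the next problem outscores problem $k$ by:

- $4\sigma^2+\nu$, if $k$ has type I;
- at least $2\sigma$, if $k$ has type II;
- at least $\frac9{16}-2\sigma-(\frac14+\sigma)^2>0.4$, if $k$ has type III and the next site is in the same layer;
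- $1-2\sigma-\sigma^2$, if $k$ has type III and the next site is in the next layer.

Hence $A_{k,k+1}\ge4\sigma^2\tau^2$ in all cases.

In the reverse direction, $-A_{k+1,k}/\tau^2$ equals $\nu$ if $k+1$ has type II. It is at most $2\sigma+(\frac34+\sigma)^2$ for type III, and at most $1+(1+\sigma)^2$ for type I. Both bounds are less than 3.

Choose $N=\lfloor\tau_0\sqrt{\nu/\varepsilon}\rfloor$, so that $\varepsilon\le\nu\tau^2$. By (1),

$$\lambda_k(A_{k,k+1}-\varepsilon)\le c_{k+1}-c_k\le\lambda_{k+1}(\varepsilon-A_{k+1,k}).$$

From one type I problem to the next, the multiplier therefore grows by a factor of at least

$$\frac{3\sigma^2}{2\nu}\cdot\frac{3\sigma^2}4\cdot\frac{3\sigma^2}4=\frac{27}8>3.$$

The spread is at least $3^{N^{d+1}-1}=\exp\Omega(\varepsilon^{-(d+1)/2})$. This proves Theorem 3. ∎

### D.3 Proof of Corollary 1

Put $A_{kj}=\xi_k\cdot(\beta_k-\beta_j)$ and $c_k=-u_k$. GARP becomes the GARRI condition on $A$, and the stated inequalities become (1).

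Section D.1 applies to the uniformly Lipschitz linear functions $\beta\mapsto-\xi_k\cdot\beta$, after scaling the cube of bundles into the unit ball.

Section D.2 applies with the pairing $[\beta,\xi]=-\xi\cdot\beta$ and $T=\mathbb R^d$, taking the centers of the two cubes as base points. The base price vector is nonzero, so the required dual bases exist. The construction again gives (6), and Steps 2–4 are unchanged. ∎
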